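\documentclass{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\title{Proximal basin hopping: exact complexity exponents on funnels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basin hopping (BH) selects among the local minimizers that it finds. Proximal basin hopping (PBH) averages them, and then runs the local solver on the average. We determine what the average gains, and what this last step costs, as the dimension $d$ grows. On every radial funnel we compute, for both methods under optimal tuning, the \textbf{exact exponential rate} of the number of local minimizations. The rate of PBH is always less than half that of BH, and it can be zero. On Salomon's function the two costs are about $1.985^d$ and $1.031^d$. We also find the worst-case rates on a class of funnels that need not be radial. There, PBH is exponential only because it minimizes the average. If it does so once every $\ell$ iterations, its worst-case cost is \textit{polynomial if and only if} $\ell=\Omega(\sqrt{d/\log d})$. The lower bounds hold for all schedules and all averaging weights computed from function values.
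\end{abstract}

\section{Introduction}
Many global optimization methods are built around a local solver $T_f$, which sends a point to a local minimizer of $f$. We count the calls to $T_f$ that such methods need in order to find
\begin{equation}
x_\ast=\argmin_{x\in\RR^d}f(x),
\end{equation}
when $d$ is large and $f$ is a funnel, meaning that its local minima improve as one approaches $x_\ast$.

Basin hopping \cite{wales} applies $T_f$ to a random perturbation of the current minimizer $x$. Proximal basin hopping, introduced by Lauga, Molinari and Vaiter \cite{pbh}, draws $y_1,\dots,y_N\sim\cN(x,\gamma\delta\,\Id)$ and proposes
\begin{equation}\label{eq:pbh}
x_+=T_f(m),\qquad m=\frac{\sum_{j}T_f(y_j)\,e^{-f(T_f(y_j))/\delta}}{\sum_{j}e^{-f(T_f(y_j))/\delta}}.
\end{equation}
These authors observe that the advantage of PBH increases with $d$. Their finite-sample theorem does not quantify $N$, and they leave open whether keeping the best sample would work better than averaging.

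Formula \eqref{eq:pbh} adds two operations to BH, a barycenter and an outer local minimization. We ask: \textit{what does each of them do to the complexity?} They turn out to act in opposite directions. The barycenter reaches basins that single samples almost never hit. The outer minimization erases any progress that falls short of a new basin.

\paragraph{Contributions.} We compare three families of methods. Our results give the following worst-case costs on funnels where the global basin extends at least halfway to the nearest competing minimizer (Assumption \ref{ass:gen} with $\theta=1/2$).
\begin{enumerate}
\item No barycenter (BH, or best of $N$): $2^{d+o(d)}$ local minimizations.
\item Barycenter, minimized at every iteration (PBH): $(4/e)^{d/4+o(d)}\approx1.101^d$.
\item Barycenter, minimized every $\ell$ iterations: $(\tau e^{1-\tau})^{-d/2+o(d)}$ with $\tau=2^{-1/\ell}$. The cost becomes polynomial exactly when $\ell=\Omega(\sqrt{d/\log d})$.
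\end{enumerate}
Each item consists of an algorithm and \textbf{a matching lower bound for the whole family}.

\paragraph{Summary of theoretical results.}
\begin{itemize}
\item[1.] One barycenter (Proposition \ref{prop:one}): we bound the probability that a barycenter lands near $x_\ast$, whatever the weights. The main tool is a small-ball inequality for sums of random unit vectors (Lemma \ref{lm:ball}).
\item[2.] Radial funnels (Theorem \ref{th:radial}): we obtain the exponents of BH and PBH on each instance. On some instances PBH needs six local minimizations while BH needs at least $2^{d-3}$.
\item[3.] General funnels (Theorem \ref{th:general}): we obtain the worst-case cost for every delay $\ell$. For $\ell\ge1$ it is attained with constant parameters, without cooling.
\end{itemize}
Earlier work is discussed in App.~\ref{app:related}.

\section{Structural assumptions on $f$ and the schemes}
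Throughout, $d\ge12$, the function $f$ is continuous with a unique global minimizer, and $T_f$ is a measurable map whose values are local minimizers. We normalize $x_\ast=0$ and $f(0)=0$. None of our algorithms uses the location of $x_\ast$. We study two types of landscape.

\begin{assumption}[Radial funnel]\label{ass:rad}
There are radii $0<b_0<r_1<b_1<r_2<\cdots$ tending to infinity, and values $0<f_1<f_2<\cdots$, such that $f=f_k$ on the sphere of radius $r_k$, and
\[
T_f(y)=0\ \text{ if }\|y\|<b_0,\qquad T_f(y)=r_k\frac{y}{\|y\|}\ \text{ if }b_{k-1}\le\|y\|<b_k.
\]
\end{assumption}
Up to a null set, this describes the gradient flow of a radial function with wells at the radii $r_k$ and barriers at the radii $b_k$. Our results persist if each sphere of minimizers is replaced by a fine finite net (App.~\ref{app:ass}).

For the second type, we fix $\theta\in(0,1)$, $p\in[1,2]$ and $\alpha\ge1$, and we set $\rho=d^\alpha$.

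\begin{assumption}[General funnel]\label{ass:gen}\leavevmode
\begin{itemize}
\item[(a)] Nonzero local minimizers have norm at least $1$, and $\|T_f(y)\|\le\|y\|/\theta$ for all $y$. For local minimizers $z,z'$, the inequality $\|z\|<\|z'\|$ implies $f(z)<f(z')$.
\item[(b)] For all $y$, $\|T_f(y)-y\|\le\rho$ and $\big|f(T_f(y))^{1/p}-\|y\|\big|\le\rho$.
\item[(c)] For almost all $y$ with $\|y\|\ge\rho$, $T_f(-y)=-T_f(y)$ and $f(T_f(-y))=f(T_f(y))$.
\end{itemize}
\end{assumption}
By (a), the global basin contains the open ball of radius $\theta$. Nothing is assumed about the height of the barriers. The minimizers may, for example, form a lattice with Voronoi cells as basins, in which case $\theta=1/2$ (App.~\ref{app:ass}).

\paragraph{Schemes.} A \textit{batch} with center $x$, width $\sigma>0$ and size $N$ draws independent samples $y_j\sim\cN(x,\sigma^2\Id)$ and returns the barycenter $m=\sum_j\lambda_jT_f(y_j)$. The probability vector $\lambda$ may be any function of the past and of the values $(f(T_f(y_j)))_{j\le N}$. A batch costs $N$ calls. In PBH, $\sigma^2=\gamma\delta$ and the weights are those of \eqref{eq:pbh}.

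A scheme starts from a local minimizer $x_0$. Known local minimizers have depth $0$, and the depth of a barycenter is that of its center plus one.
\begin{itemize}
\item A \textit{scheme of depth $0$} calls $T_f$ only at points $x+\xi$, where $x$ is a known local minimizer and the law of $\xi$ given the past is rotation invariant. This covers BH with any acceptance rule, and the best-of-$N$ variant.
\item A \textit{scheme of depth $\ell\ge1$} runs batches centered at known points of depth less than $\ell$, and may apply $T_f$ to any barycenter. PBH has depth $1$.
\end{itemize}
Centers, widths and sizes may be chosen adaptively, at random, and with full knowledge of $f$. We write $Q_\ell$ for the least $n$ such that some scheme of depth $\ell$ finds $x_\ast$ within $n$ calls with probability at least $1/2$.

Finally, we define two rate functions, for $t>0$ and $0<c<1$:
\begin{equation}
I(t):=\tfrac12(t-1-\log t)\mathbf 1_{\{t\le1\}},\qquad
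J(t,c):=I(t)+\frac{(1-t)_+^2}{2t}\,\frac{c^2}{1-c^2}.
\end{equation}
Both are nonincreasing in $t$. Write $\log_+=\max(\log,0)$. Since $-tI'(t)=(1-t)_+/2$, we have
\begin{equation}\label{eq:I}
I(t)\ge I(\tau)-\tfrac12\log_+(t/\tau),\qquad \tfrac14(1-\tau)^2\le I(\tau)\le\tfrac12\log(1/\tau)\qquad(t>0,\ 0<\tau\le1).
\end{equation}

\section{Main results}\label{sec:main}
The proofs of this section are in App.~\ref{app:proofs}.

\subsection{The reach of one barycenter.}
A lower bound must do more than show that $m$ is a poor estimate of its population version, because a noisy barycenter could still fall in a good basin. Our first lemma limits what noise can achieve. Let $\nu_a$ be the von Mises--Fisher law on the unit sphere, with density proportional to $e^{\langle a,u\rangle}$.

\begin{lemma}\label{lm:ball}
Let $U_j\sim\nu_{a_j}$ be independent, let $w_j\in\RR$, and let $S=\sum_{j\le N}w_jU_j$. If $\EE S\neq0$, then for all $b>0$,
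\[
\PP(\|S\|\le b)\le\big(b/\|\EE S\|\big)^{d-3}.
\]
\end{lemma}
The bound involves $N$, the weights and the $a_j$ only through the mean. It applies here because, given its norm, a Gaussian sample has a von Mises--Fisher direction. For a center $x\ne0$ and a width $\sigma$, define $t(R)>0$ and $c(R)\in(0,1)$ by
\begin{equation}\label{eq:tc}
t(R)^2\|x\|^2+d\sigma^2\,t(R)=R^2,\qquad c(R)=t(R)\|x\|/R.
\end{equation}
A sample of norm $R$ makes with $x$ an angle whose mean cosine is close to $c(R)$. The probability of a norm at most $R$ is about $e^{-dJ(t(R),c(R))}$ (App.~\ref{app:prelim}, Lemmas \ref{lm:vmf} and \ref{lm:tail}). Samples that pull strongly toward $x_\ast$ are therefore rare, which gives the following bound.

\begin{proposition}\label{prop:one}
Let $y_1,\dots,y_N\sim\cN(x,\sigma^2\Id)$ be independent, with $x\neq0$. Let $m=\sum_j\lambda_j\,g(\|y_j\|)\,y_j/\|y_j\|$, where $g\ge0$ is measurable and the probability vector $\lambda$ is a function of $(\|y_j\|)_{j\le N}$. Suppose that $b>0$, $E\in\RR$ and a Borel set $D\subset(0,\infty)$ satisfy
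\begin{equation}\label{eq:hyp}
(\forall R\in D),\qquad J(t(R),c(R))\ge E-\tfrac12\log_+\big(g(R)c(R)/b\big).
\end{equation}
Then $\PP\big(\|m\|\le b\text{ and }\|y_j\|\in D\text{ for all }j\big)\le3Ne^{-dE}$.
\end{proposition}
For instance, take $g(R)=R$. By \eqref{eq:I}, for every $\sigma$ and every $\tau\in(0,1]$,
\begin{equation}\label{eq:raw}
\PP\Big(\Big\|\sum\nolimits_j\lambda_jy_j\Big\|\le\tau\|x\|\Big)\le3N\,(\tau e^{1-\tau})^{d/2}.
\end{equation}

\subsection{Proximal basin hopping on radial funnels.}
The cost of crossing the barrier $b_{k-1}$ is described, for BH and PBH respectively, by
\begin{equation}
B_k:=\log\frac{r_k}{b_{k-1}},\qquad E_k:=\inf_{i\ge k}J\Big(\frac{b_i\,b_{k-1}}{r_i\,r_k},\frac{b_{k-1}}{r_i}\Big).
\end{equation}
The index $i$ labels the sphere whose minimizers are averaged.

\begin{theorem}{\textbf{Exact exponents of BH and PBH.}}\label{th:radial}
Suppose that Assumption \ref{ass:rad} holds, with radii and values independent of $d$, and that $\|x_0\|=r_K$ for a fixed $K\ge1$. Then
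\begin{equation}
\lim_{d\to\infty}\frac{\log Q_0}{d}=\max_{k\le K}B_k,\qquad\lim_{d\to\infty}\frac{\log Q_1}{d}=\max_{k\le K}E_k.
\end{equation}
The second rate is attained by \eqref{eq:pbh}, with $(\gamma,\delta,N)$ chosen according to the current value of $f$. Moreover:
\begin{itemize}
\item[(i)] $E_k\le\frac12\log_+\frac{r_k^2}{b_kb_{k-1}}<\frac12B_k$ for every $k$.
\item[(ii)] If for each $k\le K$ there is $i\ge k$ with $b_ib_{k-1}>r_ir_k$, then $Q_1=O(1)$ as $d\to\infty$.
\end{itemize}
\end{theorem}
Thus averaging beats selection by more than a square root on every radial funnel. In the strategy that attains the rate, with high probability \textit{no sample improves on the current value}. PBH averages equal or worse minimizers that surround a better one. For example, if $K=1$ and $(b_0,r_1,b_1)=(\frac12,1,5)$, the proof gives $Q_1\le6$ for large $d$, whereas $Q_0\ge2^{d-3}$.

\subsection{Proximal basin hopping with delayed outer minimization.}
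On a general funnel we cannot aim at a particular sphere. Instead, we sample widely and at high temperature. This matches the exponent in \eqref{eq:raw}.

\begin{proposition}\label{prop:hot}
There are $C$ and $d_0$, depending only on $(\theta,p,\alpha)$, with the following property. For $d\ge d_0$ and $\tau\in[\theta/2,1)$, one can choose $\gamma,\delta,N$ with
\[
\log N\le\big(\sqrt{dI(\tau)}+C\sqrt{\log d}\big)^2
\]
such that, for every landscape satisfying Assumption \ref{ass:gen}(b,c) and every center with $\|x\|\le\rho$, the barycenter \eqref{eq:pbh} satisfies
\[
\PP\Big(\|m\|\le\big(\tau+5/\sqrt d\big)\max(\|x\|,\theta)\Big)\ge1-\rho^{-4}.
\]
\end{proposition}
Since $I$ is quadratic near $1$, many small contractions are far cheaper than one large contraction. PBH cannot exploit this, because the outer $T_f$ may undo a small contraction. Algorithm \ref{alg} lets the contractions accumulate. For $\ell=1$ it is PBH with constant parameters.

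\begin{algorithm}[H]
\caption{Delayed proximal basin hopping}\label{alg}
\begin{algorithmic}[1]
\Require a local minimizer $x_0$, a delay $\ell\ge1$, $\gamma,\delta>0$, $N\ge1$
\For{$k=0,1,\dots$}
\State $m\gets x_k$
\For{$s=1,\dots,\ell$}
\State draw $y_1,\dots,y_N\sim\cN(m,\gamma\delta\,\Id)$ and replace $m$ by the barycenter in \eqref{eq:pbh}
\EndFor
\State $x_+\gets T_f(m)$
\State $x_{k+1}\gets x_+$ if $f(x_+)\le f(x_k)$, and $x_{k+1}\gets x_k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\overline Q_\ell$ be the supremum of $Q_\ell$ over the landscapes satisfying Assumption \ref{ass:gen} and the starting points with $\|x_0\|\le\rho$.

\begin{theorem}{\textbf{Worst-case cost at every depth.}}\label{th:general}
We have $\overline Q_0=\theta^{-d+o(d)}$. There are $C$ and $d_0$, depending only on $(\theta,p,\alpha)$, such that for all $d\ge d_0$ and all $\ell\ge1$,
\begin{equation}
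\tfrac1{10}\exp\big(dI(\theta^{1/\ell})\big)\le\overline Q_\ell\le\exp\Big[\Big(\sqrt{dI(\theta^{1/\ell})}+C\sqrt{\log d}\Big)^2\Big].
\end{equation}
The upper bound is attained by Algorithm \ref{alg}, with parameters depending only on $(d,\ell,\theta,p,\alpha)$. In particular, $\overline Q_1=(\theta e^{1-\theta})^{-d/2+o(d)}$, and $\overline Q_\ell=d^{O(1)}$ if and only if $\ell=\Omega(\sqrt{d/\log d})$.
\end{theorem}

\section{A worked example}
Salomon's benchmark function \cite{salomon} is $f(x)=1-\cos(2\pi\|x\|)+\|x\|/10$. With gradient flow it satisfies Assumption \ref{ass:rad}, where
\[
r_k=k-a,\qquad b_k=k+\tfrac12+a,\qquad a=\tfrac1{2\pi}\arcsin\tfrac1{20\pi}=0.002533\ldots
\]
The largest $B_k$ is $B_1=\log(1/\theta)$, with $\theta=b_0/r_1=0.5038\ldots$

In $E_1$, the term $i=1$ equals $J(0.7589\ldots,\theta)=0.0304\ldots$, and the other terms exceed $I(0.632)>0.045$. For $k\ge2$ we have $b_kb_{k-1}/r_k^2>0.942$, so $E_k<0.030$ by Theorem \ref{th:radial}(i). Hence $\max_kE_k=E_1$.

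The rescaled function $x\mapsto10f(r_1x)/r_1$ also satisfies Assumption \ref{ass:gen} with this $\theta$ and $p=1$. We obtain the following costs, from any fixed sphere of local minimizers.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Number of samples & Source\\
\midrule
BH, or best of $N$ & $(1.9848\ldots+o(1))^d$ & Theorem \ref{th:radial}\\
Average of the raw samples $y_j$, followed by $T_f$ & at least $1.099^d/6$ & \eqref{eq:raw} with $\tau=\theta$\\
PBH & $(1.0308\ldots+o(1))^d$ & Theorem \ref{th:radial}\\
Delayed PBH with $\ell=\lceil\sqrt d\rceil$ & $d^{O(1)}$ & Theorem \ref{th:general}\\
\bottomrule
\end{tabular}
\end{center}
The two middle rows show that minimizing the samples \textit{before} averaging them also brings an exponential gain.

\section{Conclusion and limitations}
\paragraph{Conclusion.} On the funnels studied here, the barycenter of PBH divides the complexity exponent of BH by more than two. This proves that the advantage of PBH grows with the dimension on these landscapes. The exponential cost that remains under Assumption \ref{ass:gen} disappears when the outer minimization is delayed.

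\paragraph{Limitations.} For $\ell\ge1$, the lower bounds concern independent isotropic Gaussian samples and nonnegative weights, as in PBH. They are not lower bounds for all optimization algorithms. The upper bounds use symmetry about $x_\ast$, although Assumption \ref{ass:gen} requires it only far from $x_\ast$. They do not cover landscapes with several funnels, such as Lennard--Jones energies. Finally, we have not optimized the polynomial factors, which are large, and we report no experiments.

\begin{thebibliography}{99}\small
\bibitem{akimoto} Y. Akimoto, A. Auger, N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. arXiv:1608.04813, 2016.
\bibitem{amos} D. E. Amos. Computation of modified Bessel functions and their ratios. \textit{Math. Comp.} 28, 1974.
\bibitem{beyer} H.-G. Beyer. \textit{The Theory of Evolution Strategies}. Springer, 2001.
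\bibitem{cd} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \textit{Ann. Appl. Probab.} 28, 2018.
\bibitem{em} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. \textit{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \textit{Geom. Funct. Anal.} 23, 2013.
\bibitem{vote} T. Friedrich et al. Fast building block assembly by majority vote crossover. \textit{GECCO}, 2016.
\bibitem{herman} D. Herman et al. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385, 2025.
\bibitem{jj} J. J\"agersk\"upper. On the complexity of overcoming gaps when using elitist selection and isotropic mutations. Report CI-198/05, Universit\"at Dortmund, 2005.
\bibitem{pbh} G. Lauga, C. Molinari, S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364, 2026.
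\bibitem{meunier} L. Meunier, Y. Chevaleyre, J. Rapin, C. W. Royer, O. Teytaud. On averaging the best samples in evolutionary computation. arXiv:2004.11685, 2020.
\bibitem{naldi} E. Naldi, H. Labarri\`ere, C. Molinari, S. Villa. Convergence of zeroth-order proximal point algorithms in the high-temperature regime. arXiv:2605.11929, 2026.
\bibitem{osher} S. Osher, H. Heaton, S. Wu Fung. A Hamilton--Jacobi-based proximal operator. \textit{PNAS} 120, 2023.
\bibitem{salomon} R. Salomon. Re-evaluating genetic algorithm performance under coordinate rotation of benchmark functions. \textit{BioSystems} 39, 1996.
\bibitem{wales} D. J. Wales, J. P. K. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. \textit{J. Phys. Chem. A} 101, 1997.
\bibitem{watson} G. N. Watson. \textit{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.
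\bibitem{zhang} M. Zhang, F. Han, Y. T. Chow, S. Osher, H. Schaeffer. Inexact proximal point algorithms for zeroth-order global optimization. Preprint, 2024.
\end{thebibliography}

\appendix
\section{Related works}\label{app:related}
\paragraph{Basin hopping and isotropic search.} The closest work is \cite{pbh}. Its Theorem 4 requires a sufficiently large, path-dependent $N$, and its appendix computes the probability that one sample hits a ball. It gives no rate in $d$ for the algorithm. Exponential scaling of BH was observed numerically in \cite{herman}. J\"agersk\"upper \cite{jj} proved exponential lower bounds for isotropic mutations that must cross a gap. Our bounds at depth $0$ are of that elementary type and serve as a baseline. The new results are those at depth $\ell\ge1$.

\paragraph{Averaging versus selection.} The idea that averaging cancels the useless components of a perturbation is Beyer's genetic repair \cite{beyer}. The expected one-step gain on convex quadratics is analyzed in \cite{akimoto}. For one batch on the sphere function in fixed dimension, Meunier et al.\ \cite{meunier} obtain regret $O(1/N)$ by averaging, against $N^{-2/d}$ by selection. On bit strings, majority votes cross gaps that are hard for mutation \cite{vote}. These works involve no local solver and do not give the exponents found here.

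\paragraph{Zeroth-order proximal methods and importance sampling.} The barycenter of raw samples is studied at vanishing temperature in \cite{osher,zhang}. Naldi et al.\ \cite{naldi} advocate a fixed, high temperature. They prove convergence to stationary points of a smoothed objective, with upper bounds on the oracle complexity. Proposition \ref{prop:hot} works in that regime, with a local solver inside the average.

The quantity $dI(\tau)$ is the relative entropy of $\cN(0,\tau\Id)$ with respect to $\cN(0,\Id)$. Its appearance in Proposition \ref{prop:hot}, and the truncation in the proof, follow the principle of Chatterjee and Diaconis \cite{cd}. Their converse concerns the estimation of integrals. It does not exclude an inaccurate barycenter that lands in the right basin, which is why we need Lemma \ref{lm:ball}. We prove that lemma with Eldan's stochastic localization \cite{eldan}, in the form given in \cite{em}.

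\section{Preliminary results and discussion of the assumptions}
\subsection{Discussion of the assumptions}\label{app:ass}
\paragraph{Non-radial examples.} Let $\Lambda=-\Lambda$ be a locally finite set containing $0$. Suppose that its other points have norm at least $1$, and that its covering radius is at most $\rho$. Set $f(x)=\|x\|+2\,\mathrm{dist}(x,\Lambda)$. This function decreases strictly along the segment from $y$ to a nearest point $T_f(y)\in\Lambda$, so its local minimizers are the points of $\Lambda$. Since $\|T_f(y)-y\|\le\|y\|$, Assumption \ref{ass:gen} holds with $\theta=1/2$ and $p=1$.

\paragraph{Isolated minimizers.} In Assumption \ref{ass:rad}, replace $T_f$ by a solver whose outputs have the same norms and values, and differ from those of $T_f$ by at most $b_0/d$. They may, for example, lie in a finite net of each sphere. The weights do not change, and a barycenter moves by at most $b_0/d$. The upper bounds in Theorem \ref{th:radial} are proved with a fixed margin, so they persist. In the lower bounds, we apply Proposition \ref{prop:one} with $be^{1/d}$ and $E-\frac1{2d}$ in place of $b$ and $E$. This loses only a factor $e^{1/2}$.

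\paragraph{Why we leave the schedule free.} In \cite[Algorithm 2]{pbh}, the variance $\gamma_k\delta_k$ decays geometrically, while $N_k$ grows at most geometrically. Start that algorithm at an isolated non-global minimizer lying in the interior of its basin. A sample at step $k$ leaves the basin with a probability $\eta_k<1$ that is doubly exponentially small in $k$. The run therefore never moves with probability at least $\prod_k(1-\eta_k)^{N_k}>0$. So \cite[Theorem 3]{pbh} cannot hold in the almost sure sense, and we do not use it.

\subsection{Some preliminary results}\label{app:prelim}
\begin{fact}\label{fact}
Suppose that, until a certain event occurs, each batch of size $N$ triggers it with conditional probability at most $N\eta$. Then it occurs within $n$ calls with probability at most $n\eta$. Indeed, we may sum the conditional probabilities over the batches that fit in the budget. At depth $0$, each call counts as a batch of size one.
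\end{fact}

\begin{lemma}\label{lm:vmf}
The largest eigenvalue of the covariance of $\nu_a$ has multiplicity at least $d-1$. Moreover, let $Y\sim\cN(x,\sigma^2\Id)$ with $x\ne0$. The functions $t$ and $c$ of \eqref{eq:tc} are strictly increasing. Given $\|Y\|=R$, the direction $Y/R$ has law $\nu_{Rx/\sigma^2}$, and its mean is $A\,x/\|x\|$ with
\[
c(R)\le A\le\tfrac{d}{d-1}\,c(R).
\]
\end{lemma}
\begin{proof}
Such estimates are classical \cite{amos}. By Poisson's integral and the product formula for Bessel functions \cite[\S15.41]{watson},
\[
M(\kappa):=\int e^{\kappa u_1}\nu_0(du)=\prod_{n\ge1}\big(1+\kappa^2/j_n^2\big),
\]
where the $j_n$ are the positive zeros of the Bessel function of order $d/2-1$. Hence $A:=(\log M)'=\sum_n2\kappa/(j_n^2+\kappa^2)$. So $A(\kappa)/\kappa$ decreases, which means that $A'\le A/\kappa$.

Differentiate $a\mapsto\log M(\|a\|)$ twice, and put $\kappa=\|a\|>0$. We find that $\nu_a$ has mean $A(\kappa)a/\kappa$. Its covariance has eigenvalue $A'(\kappa)\ge0$ along $a$, and eigenvalue $A(\kappa)/\kappa$ on $a^\perp$. This proves the first claim, which is clear for $a=0$.

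The conditional law of $Y/R$ is read from the Gaussian density, and $\kappa=R\|x\|/\sigma^2$. The second moment of a unit vector is $1$, so
\[
A^2+(d-1)A/\kappa\le1\le A^2+dA/\kappa.
\]
On the other hand, \eqref{eq:tc} says that $c^2+dc/\kappa=1$. Therefore $\frac{d-1}{d}A\le c\le A$. The equations defining $t$ and $c$ also show that both increase with $R$.
\end{proof}

\begin{lemma}\label{lm:tail}
Let $Y\sim\cN(x,\sigma^2\Id)$ with $x\ne0$, and write $t=t(R)$, $c=c(R)$. Then
\[
\PP(\|Y\|\le R)\le e^{-dJ(t,c)},\qquad J(t,c)=I(t)+(1-t)_+^2\frac{\|x\|^2}{2d\sigma^2}.
\]
If $t<1$, and $\|x\|$, $R$, $d\sigma^2$ are fixed as $d\to\infty$, then $\PP(\|Y\|\le R)\ge e^{-dJ(t,c)-O(\sqrt d)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:tc}, $d\sigma^2=t\|x\|^2(1-c^2)/c^2$, which gives the formula for $J$. We may assume that $t<1$. The density of $\cN(x,\sigma^2\Id)$ with respect to $P'=\cN(tx,t\sigma^2\Id)$ is
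\[
\exp\Big(-dJ(t,c)+\frac{1-t}{2t}\cdot\frac{\|y\|^2-R^2}{\sigma^2}\Big).
\]
This proves the upper bound. For the lower bound, rotate $x$ so that its coordinates are equal. Under $P'$, the variable $(\|Y\|^2-R^2)/\sigma^2$ is then a sum of $d$ centered i.i.d.\ terms whose law does not depend on $d$. By the central limit theorem, it lies in $[-\sqrt d,0]$ with probability bounded away from zero.
\end{proof}

\begin{lemma}\label{lm:hop}
Let $x\neq0$ and $\beta\in(0,1)$. If $\xi$ is rotation invariant, then $\PP(\|x+\xi\|\le\beta\|x\|)\le\beta^{d-2}$. If $\xi\sim\cN(0,\sigma^2\Id)$ with $d\sigma^2=(1-\beta^2)\|x\|^2$, this probability is at least $\beta^de^{-O(\sqrt d)}$, with a constant depending only on $\beta$.
\end{lemma}
\begin{proof}
The function $\|\cdot\|^{2-d}$ is superharmonic, so $\EE\|x+\xi\|^{2-d}\le\|x\|^{2-d}$. Markov's inequality gives the first claim. For the second, rescale so that $\|x\|=1$ and apply Lemma \ref{lm:tail} with $R=\beta$. Then $t=\beta^2$, $c=\beta$ and $J(t,c)=-\log\beta$.
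\end{proof}

\begin{lemma}\label{lm:H}
For $\beta>1$ and $c\in(0,1)$, let $H_\beta(c):=J(\beta c,c)$. Then $H_\beta(c)\ge H_\beta(c')-\frac12\log_+(c/c')$ for all $c,c'\in(0,1)$.
\end{lemma}
\begin{proof}
The function $H_\beta$ is continuous and vanishes for $c\ge1/\beta$. For $t=\beta c<1$, it equals $I(t)+\frac{t(1-t)^2}{2(\beta^2-t^2)}$. Differentiating gives
\[
-cH_\beta'(c)=\frac12\cdot\frac{\beta^2-t}{\beta^2-t^2}\cdot\frac{(1-t)(\beta^2+t^2)}{\beta^2-t^2}.
\]
The last two fractions lie in $[0,1]$, the first because $t^2\le t$ and the second because $t(2-t)\le\beta^2$. So $0\le-cH_\beta'(c)\le\frac12$, and we integrate.
\end{proof}

\section{Proofs of Section \ref{sec:main}: Main results}\label{app:proofs}
\subsection{Proofs for one barycenter}
\paragraph{Proof of Lemma \ref{lm:ball}.}
\begin{proof}
We reveal the $U_j$ gradually. Let $\xi_j(s)=sU_j+B_j(s)$, where the $B_j$ are independent Brownian motions, independent of the $U_j$. Let $(\mathcal F_s)$ be the filtration generated by the $\xi_j$.

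By Bayes' formula, the $U_j$ are independent given $\mathcal F_s$, with laws proportional to $e^{\langle\xi_j(s),u\rangle-s\|u\|^2/2}\nu_{a_j}(du)$. Since $\|u\|=1$, these are again von Mises--Fisher laws. Let $\mu_j(s)$ and $C_j(s)$ be their means and covariances. The stochastic localization equation \cite{eldan,em} states that $d\mu_j=C_j\,dW_j$, where the processes $W_j(s)=\xi_j(s)-\int_0^s\mu_j$ are independent $\mathcal F_s$-Brownian motions.

Thus $S_s=\EE[S\mid\mathcal F_s]$ is a bounded continuous martingale, with covariation rate $G=\sum_jw_j^2C_j^2$. It converges almost surely to $S$, because $\xi_j(s)/s\to U_j$. By Lemma \ref{lm:vmf}, every unit vector $e$ satisfies $(d-1)\langle C_j^2e,e\rangle\le\mathrm{tr}\,C_j^2$. Summing over $j$, the same holds for $G$. For $h(y)=\|y\|^{3-d}$ and $e=y/\|y\|$, we obtain
\[
\mathrm{tr}\big(G\nabla^2h(y)\big)=(d-3)\|y\|^{1-d}\big[(d-1)\langle Ge,e\rangle-\mathrm{tr}\,G\big]\le0.
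\]
We may assume that $b<\|\EE S\|$. Take $b'\in(b,\|\EE S\|)$, and stop when $\|S_s\|=b'$. By It\^o's formula, the stopped process $h(S_s)$ is a bounded positive supermartingale. The stopping time is therefore finite with probability at most $(b'/\|\EE S\|)^{d-3}$. It is finite whenever $\|S\|\le b$. We conclude by letting $b'\downarrow b$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:one}.}
\begin{proof}
Set $q=d-3$ and condition on the norms $R_j=\|y_j\|$. The weights are then fixed, and the directions are independent. By Lemma \ref{lm:vmf}, the conditional mean of $m$ has norm at least $\min_jg(R_j)c(R_j)$. By Lemma \ref{lm:ball}, the probability in the statement is at most
\[
N\,\EE\Big[\mathbf 1_D(R_1)\min\Big\{1,\Big(\frac{b}{g(R_1)c(R_1)}\Big)^q\Big\}\Big]=N\int_0^\infty qe^{-qu}\,\PP(R_1\in D_u)\,du,
\]
where $D_u=\{R\in D:g(R)c(R)\le be^u\}$. By Lemma \ref{lm:tail} and \eqref{eq:hyp},
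\[
\PP(R_1\in D_u)\le\sup_{R\in D_u}\PP(R_1\le R)\le e^{-dE+du/2}.
\]
The integral is thus at most $e^{-dE}q/(q-d/2)$, and $q/(q-d/2)\le3$ for $d\ge12$.
\end{proof}

\subsection{Proofs for radial funnels}
\paragraph{Proof of Theorem \ref{th:radial}.}
\begin{proof}
Fix $k$. Write $b=b_{k-1}$ and, for $i\ge k$, $\beta_i=b_i/r_k>1$ and $c_i=b/r_i$. Then $E_k=\inf_{i\ge k}H_{\beta_i}(c_i)$.

\textit{Claim (i).} Lemma \ref{lm:H} with $c=1/\beta_k$ and $c'=c_k$ gives $H_{\beta_k}(c_k)\le\frac12\log_+\frac1{\beta_kc_k}$. This is the first inequality. The second holds because $b<r_k<b_k$.

\textit{Lower bounds.} Let $k\le K$. Before $x_\ast$ is found, some sample or barycenter must have norm less than $b$. Until then, all known local minimizers have norm at least $r_k$. By Lemma \ref{lm:hop}, each sample drawn around one of them has norm less than $b$ with probability at most $e^{-(d-2)B_k}$. Fact \ref{fact} gives $Q_0\ge\frac12e^{(d-2)B_k}$.

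Now take a batch with $\|x\|\ge r_k$ and any width. Its weights depend only on the norms of the samples. Set $D=[b,\infty)$, and let $g=r_i$ on $[b_{i-1},b_i)$. For $R$ in this interval with $i\ge k$, we have $t(R)=c(R)R/\|x\|\le\beta_ic(R)$. Hence, by Lemma \ref{lm:H},
\[
J(t(R),c(R))\ge H_{\beta_i}(c(R))\ge H_{\beta_i}(c_i)-\tfrac12\log_+\frac{c(R)}{c_i}\ge E_k-\tfrac12\log_+\frac{g(R)c(R)}{b}.
\]
So Proposition \ref{prop:one} applies. The batch produces a sample or a barycenter of norm less than $b$ with probability at most $Ne^{-(d-2)B_k}+3Ne^{-dE_k}$. By (i), this is at most $4Ne^{-dE_k}$. Therefore $Q_1\ge\frac18e^{dE_k}$.

\textit{Upper bounds.} At most $K$ descents are needed. It suffices to pass from the sphere of radius $r_k$ to a better minimizer with probability tending to $1$. At depth $0$, Lemma \ref{lm:hop} does this with $e^{dB_k+O(\sqrt d)}$ samples.

At depth $1$, fix $\varepsilon>0$. By continuity, there are $i\ge k$ and $c<\min(c_i,1/\beta_i)$ with $H_{\beta_i}(c)\le E_k+\varepsilon$. Put $t=\beta_ic<1$, and choose $d\sigma^2=b_i^2(1-c^2)/t$. Then $t(b_i)=t$ and $c(b_i)=c$. By Lemma \ref{lm:tail},
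\[
\eta:=\PP(\|y_1\|<b_i)=e^{-dH_{\beta_i}(c)+O(\sqrt d)}.
\]
Since $t(b_{i-1})<t$, the same lemma shows that $\PP(\|y_1\|<b_{i-1})$ is exponentially smaller than $\eta$. Take $N=\lceil d/\eta\rceil$. With probability tending to $1$, no sample has norm less than $b_{i-1}$, and at least $d/2$ samples have norm in $[b_{i-1},b_i)$.

On this event, let $\bar m$ be the plain average of the $T_f(y_j)$ over the latter samples. Given the norms, the mean of $\bar m$ has norm at most $\frac{d}{d-1}r_ic$, by Lemma \ref{lm:vmf}. Its mean squared deviation is at most $2r_i^2/d$. Thus $\|\bar m\|\le r_ic+o(1)$ with probability tending to $1$, and $r_ic<b$.

Finally, let $\delta\downarrow0$ with $\gamma=\sigma^2/\delta$, keeping $d$, $\sigma$ and $N$ fixed. On the same event, the barycenter \eqref{eq:pbh} tends to $\bar m$, because the values $f_i$ increase strictly. So we can fix $\delta=\delta(d)$ such that $\|m-\bar m\|\le1/d$ outside a further event of probability $1/d$. Then $\|m\|<b$ with probability tending to $1$, and $T_f(m)$ is a better minimizer. The cost is at most $e^{d(E_k+\varepsilon)+O(\sqrt d)}$, and $\varepsilon$ is arbitrary.

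\textit{Claim (ii).} Choose $R\in(r_i,b_i)$ such that $c:=r_k/R$ satisfies $r_ic<b$. Set $d\sigma^2=R^2-r_k^2$ and keep $N$ fixed. By the law of large numbers, $\|y_j\|\to R$ and $\langle y_j,y_{j'}\rangle\to r_k^2$ in probability for $j\ne j'$. With probability tending to $1$, all samples are sent to the sphere of radius $r_i$ and have equal weights. Therefore
\[
\|m\|^2\longrightarrow r_i^2\big(c^2+(1-c^2)/N\big)\quad\text{in probability}.
\]
The limit is less than $b^2$ for a large enough constant $N$. In the example following the theorem, $R=4.5$ and $N=5$ suffice.
\end{proof}

\subsection{Proofs for general funnels}
In this subsection $d$ is large, and all constants depend only on $(\theta,p,\alpha)$ unless stated otherwise.

\paragraph{Proof of Proposition \ref{prop:hot}.}
\begin{proof}
Set
\[
s_0=\sqrt{\tau(d-1)},\quad L=s_0\frac{1-\tau}{\tau},\quad\omega=\frac{L}{ps_0^{p-1}},\quad\sigma=\rho^5,\quad\delta=\frac{\sigma^p}{\omega},\quad\gamma=\frac{\sigma^2}{\delta},\quad\varepsilon=\rho^{-4}.
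\]
We rescale by writing $u=y/\sigma$, $\xi=x/\sigma$ and $\widetilde T(u)=T_f(\sigma u)/\sigma$. Then $u\sim\cN(\xi,\Id)$ and $\|\xi\|\le\varepsilon$. By (b), $\|\widetilde T(u)-u\|\le\varepsilon$. The weight of $u$ is $w(u)=\exp(-\omega(\|u\|+\zeta(u))^p)$, where $|\zeta|\le\varepsilon$ and $\|u\|+\zeta\ge0$.

\textit{A reference measure.} Let $G\sim\cN(0,\Id)$ and $Z=\EE e^{-\omega\|G\|^p}$. Let $\pi$ have density $e^{-\omega\|u\|^p}/Z$ with respect to the law of $G$. Under $\pi$, the norm $\|u\|$ has density proportional to $e^{-V}$, where
\[
V(s)=s^2/2+\omega s^p-(d-1)\log s,\qquad V''\ge1,\qquad V'(s_0)=0.
\]
Thus $V(s+v)\ge V(s)+v^2/2$ for $s\ge s_0$, and $V(s-v)\ge V(s)+v^2/2$ for $v<s\le s_0$. Integrating in $s$ gives
\begin{equation}\label{eq:conc}
\pi\big(\big|\|u\|-s_0\big|>v\big)\le e^{-v^2/2}\qquad(v\ge0).
\end{equation}
In particular $\EE_\pi(\|u\|-s_0)^2\le2$. Hence $\EE_\pi[uu^\top]=\bar\tau\,\Id$, with $\bar\tau\le(s_0+\sqrt2)^2/d\le\tau+4/\sqrt d$.

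Fix $v=10\sqrt{\log\rho}$ and $\cS=\{\|u\|\ge s_0-v\}$, so that $\pi(\cS^c)\le\rho^{-50}$. For large $d$ we have $s_0-v\ge1$, so the symmetry (c) holds almost everywhere on $\cS$.

\textit{Expectations.} Let $\psi(u)=\log w(u)+\omega\|u\|^p$ and $W=w\,e^{\|\xi\|^2/2}/Z$. For $u\sim\cN(\xi,\Id)$ and any test function $F$,
\begin{equation}\label{eq:change}
\EE[W(u)F(u)]=\EE_\pi\big[e^{\psi(u)+\langle\xi,u\rangle}F(u)\big].
\end{equation}
The mean value theorem gives $|\psi|\le L\varepsilon((\|u\|+\varepsilon)/s_0)^{p-1}$. Since $p\le2$ and $L\le Cs_0$,
\[
\Delta:=|\psi|+|\langle\xi,u\rangle|\le C\varepsilon(\sqrt d+\|u\|).
\]
By \eqref{eq:conc} and $d\le\rho$, we have $\EE_\pi[e^\Delta(\sqrt d+\|u\|)^j]\le Cd^{j/2}$ for $0\le j\le3$. It follows from \eqref{eq:change} that
\begin{equation}\label{eq:den}
\EE[W\mathbf 1_\cS]=1+O(\varepsilon\sqrt d).
\end{equation}
On $\cS$, the map $\widetilde T$ is odd and $\psi$ is even. Therefore $\EE[W\widetilde T\mathbf 1_\cS]=\EE_\pi[e^\psi\sinh(\langle\xi,u\rangle)\widetilde T\mathbf 1_\cS]$. Moreover, $|e^\psi\sinh\langle\xi,u\rangle-\langle\xi,u\rangle|\le\Delta^2e^\Delta$, so
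\[
\big\|e^\psi\sinh(\langle\xi,u\rangle)\widetilde T(u)-\langle\xi,u\rangle u\big\|\le C\varepsilon^2e^\Delta(\sqrt d+\|u\|)^3.
\]
On $\cS^c$ we have $\|u\|\le\sqrt d$. This set thus contributes at most $\varepsilon d\rho^{-50}$ to $\EE_\pi[\langle\xi,u\rangle u]=\bar\tau\xi$. We obtain
\begin{equation}\label{eq:num}
\EE[W\widetilde T\mathbf 1_\cS]=\bar\tau\xi+O(\varepsilon^2d^{3/2}).
\end{equation}

\textit{Size of the weights.} The function $s\mapsto\omega s^p$ is convex, with slope $L$ at $s_0$. Hence $w\le e^{-\omega s_0^p+L(v+1)}$ on $\cS$. Also, $Z\ge e^{-\omega s_0^p}\,\PP(\|G\|\le s_0)$. Let $h_d$ be the density of $\chi^2_d$. A change of variables and Stirling's formula give
\[
\PP(\|G\|\le s_0)=\int_0^{d-1}\tau^{d/2}e^{(1-\tau)s/2}h_d(s)\,ds\ge e^{-dI(\tau)-1}\int_{d-2}^{d-1}h_d(s)\,ds\ge\frac{e^{-dI(\tau)}}{C\sqrt d}.
\]
So $W\le\overline W:=C\sqrt d\,e^{dI(\tau)+L(v+1)}$ on $\cS$. We take $N=\lceil\rho^{20}\overline W\rceil$. By \eqref{eq:I}, $L\le C\sqrt{dI(\tau)}$, so $\log N$ satisfies the stated bound.

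\textit{Sampling error.} By \eqref{eq:change},
\[
\EE\big[W^2(1+\|\widetilde T\|^2)\mathbf 1_\cS\big]\le Cd\,\overline W,\qquad\EE\big[W(1+\|\widetilde T\|)\mathbf 1_{\cS^c}\big]\le C\sqrt d\,\rho^{-50}.
\]
Apply Chebyshev's inequality to the contribution of $\cS$, and Markov's inequality to that of $\cS^c$. With probability at least $1-C\rho^{-5}$, the empirical means of $W$ and $W\widetilde T$ are within $2\rho^{-7}$ of \eqref{eq:den} and \eqref{eq:num}, respectively. On this event,
\[
m=\sigma\,\frac{\sum_jW(u_j)\widetilde T(u_j)}{\sum_jW(u_j)}=\frac{\bar\tau x+O(\rho^{-3/2})}{1+O(\rho^{-7/2})}=\bar\tau x+O(\rho^{-3/2}).
\]
For large $d$, the error is less than $\theta/\sqrt d$ and $C\rho^{-5}\le\rho^{-4}$. This proves the claim.
\end{proof}

\paragraph{Proof of Theorem \ref{th:general}.}
\begin{proof}
\textit{Lower bounds.} Consider a radial funnel with
\[
b_0=\theta,\qquad r_k=1+\frac{k-1}{d},\qquad b_k=r_k+\frac1{2d},\qquad f_k=r_k^p\qquad(k\ge1),
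\]
and take $\|x_0\|=1$. It satisfies Assumption \ref{ass:gen} for large $d$. Lemma \ref{lm:hop} and Fact \ref{fact} give $\overline Q_0\ge\frac12\theta^{2-d}$.

Let $\ell\ge1$ and $\tau=\theta^{1/\ell}$. Call a batch with center $x$ \textit{fast} if its barycenter, or one of its samples, has norm at most $\tau\|x\|$. By induction, the following three properties hold before the first fast batch:
\begin{itemize}
\item known local minimizers have norm at least $1$;
\item barycenters of depth $j\le\ell$ have norm greater than $\tau^j\ge\theta$;
\item samples have norm greater than $\tau\cdot\tau^{\ell-1}=\theta$.
\end{itemize}
Hence $x_\ast$ cannot be found without a fast batch.

Up to and including the first fast batch, every center satisfies $\tau\|x\|\ge\theta$. For $R=\|y\|\ge\theta$, we have $g(R):=\|T_f(y)\|\ge e^{-1/(2d)}R$. By \eqref{eq:I}, condition \eqref{eq:hyp} then holds with $D=[\theta,\infty)$, $b=\tau\|x\|$ and $E=I(\tau)-\frac1{4d}$. By Lemma \ref{lm:hop} and Proposition \ref{prop:one}, a batch of size $N$ is fast with probability at most
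\[
N\tau^{d-2}+3e^{1/4}Ne^{-dI(\tau)}\le5Ne^{-dI(\tau)}.
\]
Fact \ref{fact} gives $\overline Q_\ell\ge e^{dI(\tau)}/10$.

\textit{Upper bound for $\ell\ge1$.} We may assume that $\ell\le d$. Indeed, a scheme of depth $d$ also has every larger depth, and $dI(\theta^{1/d})\le\frac12\log(1/\theta)$.

Run Algorithm \ref{alg} with the parameters of Proposition \ref{prop:hot} for $\tau=\theta^{1/\ell}-6/\sqrt d$. Outside an event of probability $\rho^{-4}$, a batch with $\|x\|\le\rho$ satisfies
\[
\|m\|\le\theta^{1/\ell}(1-d^{-1/2})\max(\|x\|,\theta).
\]
Suppose that $1\le\|x_k\|\le\rho$ and that no batch fails. By induction on $s\in\{1,\dots,\ell\}$, the $s$-th barycenter has norm at most $\theta^{s/\ell}(1-d^{-1/2})\|x_k\|$. By (a), $\|x_+\|\le(1-d^{-1/2})\|x_k\|$, and $x_+$ is accepted. After at most $1+\sqrt d\log\rho$ outer iterations, the iterate has norm less than $1$, so it equals $x_\ast$.

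This uses at most $d^2$ batches, so the total failure probability is at most $d^{-2}$. The cost is at most $d^2(N+1)$. Finally, $\sqrt I$ is $(1/\theta)$-Lipschitz on $[\theta/2,1]$ by \eqref{eq:I}. Hence $\sqrt{dI(\tau)}\le\sqrt{dI(\theta^{1/\ell})}+6/\theta$, which gives the stated bound. The criterion for polynomial cost follows because $I(\theta^{1/\ell})$ lies between two constant multiples of $\ell^{-2}$.

\textit{Upper bound for $\ell=0$.} Fix $\varepsilon\in(0,1)$ and let $\beta=(1-\varepsilon)\theta$. Constants may now depend on $\varepsilon$. Take a geometric grid of ratio $1+1/d$ that covers the widths $r\sqrt{(1-\beta^2)/d}$ for $r\in[1,\rho]$. It has $O(d\log\rho)$ points. Run BH with a Gaussian perturbation whose width is drawn uniformly from this grid, and accept only improvements. By (a), the norm of the iterate never increases.

Enlarging a width by a factor at most $1+1/d$ lowers the Gaussian density by a factor at most $e$. So, by Lemma \ref{lm:hop}, each step from $x\neq0$ draws a point of norm at most $\beta\|x\|$ with probability at least $\beta^de^{-O(\sqrt d)}$. By (a), such a step is accepted and multiplies the norm of the iterate by at most $1-\varepsilon$. Only $O(\log\rho)$ such steps are needed. Markov's inequality gives $\overline Q_0\le\beta^{-d}e^{O(\sqrt d)}$, and $\varepsilon$ is arbitrary.
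\end{proof}

\end{document}
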